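# Conditional mode prediction of a stationary Gaussian process from one path on a bounded interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** A centred stationary Gaussian process with unknown spectral measure is observed on a fixed interval, cut into $N$ pieces, and a linear characteristic of the next piece is to be predicted. Suppose that the spectral measure has a moment of positive order and dominates a power-law density. We construct a forecast whose quadratic risk is at most $1+O(m\log^3N/N)$ times that of the true conditional mode given the last $m$ pieces, for $m\le cN/\log^3N$. No mixing, ergodicity or small-ball condition is needed. For the midpoint value of the next piece, we prove a minimax lower bound $1+cm/N$. Under a further bound on the logarithmic derivative of the spectral density, the forecast is asymptotically efficient given the whole path. Under this bound and a flatness condition, we also obtain an $L^p$ rate for the conditional mode of a Lipschitz function of finitely many linear characteristics.

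## 1. Introduction

Let $(Z_t)_{t\in\mathbb R}$ be a real process, observed on $[0,b]$. Put $\delta=b/N$ and cut the path into the curves
$$X_i(s)=Z_{(i-1+s)\delta},\qquad s\in[0,1].$$
We wish to predict a real characteristic $Y=G(X_{N+1})$ of the first unobserved curve. Dabo-Niang and Laksaci (2008, Section 4) propose to use an estimate of the conditional mode of $Y$ given $X_N$, and support this by a convergence result for an $\alpha$-mixing sequence with a fixed law. Such a result does not apply when $b$ is fixed. The law of the curves then changes with $N$, and $X_1$ and $X_N$ remain at least as dependent as $Z_0$ and $Z_b$.

Our goal is to determine, for stationary Gaussian processes, whether one path on a bounded interval suffices to predict as well as the true conditional mode. We begin with a linear characteristic $G(x)=\int_0^1x\,d\nu$, for which conditional modes and conditional means coincide. Nonlinear characteristics are treated in Section 4.

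The forecast uses all translates of the curves. Choose a window length $w\in[\delta,b/6]$ and a number $\ell\ge1$, and set
$$x_t=(Z_{t-ws})_{s\in[0,1]}\in L^2[0,1],\qquad y_t=\int_0^1Z_{t+\delta s}\,\nu(ds),\qquad \eta=e^{-\ell},\qquad \tau=\frac b{16\ell}.$$
Thus $Y=y_b$. We define
$$\widehat a_t=\arg\min_{a\in L^2[0,1]}\left\{\frac1\tau\int_0^{b/2}e^{-u/\tau}\big(y_{t-u}-\langle a,x_{t-u}\rangle\big)^2du+\eta\|a\|^2\right\},\qquad \widehat Y=\int_1^2\langle\widehat a_{b-rw},x_b\rangle\,dr. \tag{1}$$
This discounted least squares forecast depends only on the path on $[0,b]$.

Theorem 1 is an oracle inequality for $\widehat Y$, with absolute constants and no condition on the shape of the spectral measure. Under two polynomial bounds on that measure, it shows that not knowing the law costs a factor $1+O(m\log^3N/N)$ against the true conditional mode given $m\le cN/\log^3N$ curves (Theorem 2). For $m=1$ this is the parametric order up to logarithms, although the regressor and the model are both infinite-dimensional. The order $m/N$ cannot be improved in general (Theorem 3). If the spectral density is also regular, the forecast is efficient given the whole past (Theorem 4).

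Earlier work on functional time series lets the observation span grow and assumes weak dependence (Bosq 2000; Ferraty, Laksaci and Vieu 2005; Antoniadis *et al.* 2006). Its rates are nonparametric, as they are even for linear prediction from independent pairs (Cai and Yuan 2012). Ergodicity can replace mixing for consistency, again over a growing span (Morvai *et al.* 1997). Finite-sample bounds are known for long autoregressions with spectral density bounded above and below (Goldenshluger and Zeevi 2001). They are also known without mixing for finite-dimensional linear systems (Simchowitz *et al.* 2018; Ghai *et al.* 2020).

On a fixed domain, the closest results concern kriging. Stein (1988, 1999) and Kirchner and Bolin (2022) describe when a fixed, misspecified covariance gives efficient predictions. Estimated covariances are studied by Putter and Young (2001) under contiguity, and by Kaufman and Shaby (2013) in a Matérn family of known smoothness. We know of no earlier fixed-domain oracle inequality for an arbitrary spectral measure, and of no forecast shown to be efficient over a class such as that of Theorem 4.

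Several ideas in the proofs are borrowed. The comparison of successive least squares minima comes from on-line regression (Vovk 2001; Azoury and Warmuth 2001). Han *et al.* (2023) use stationarity in place of mixing to pass from cumulative loss to the loss of the last forecast. Ghai *et al.* (2020) control least squares by showing that a new regressor cannot be much larger than its predecessors. Our main new step, Lemma 2, proves a property of this kind for all filters of a given length simultaneously, and for every spectral measure.

Section 2 contains the hypotheses and Section 3 the results for linear characteristics. Section 4 applies them to nonlinear characteristics. The lemmas are proved in the Appendix.

## 2. Notation and Assumptions

We write $\|\cdot\|$ for the $L^2$ norm of a function and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We also write $\widetilde g(\omega)=\int e^{-\mathrm i\omega s}g(s)\,ds$ and $(a*Z)_t=\int a(s)Z_{t-s}\,ds$.

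(H1) $Z$ is a centred stationary Gaussian process with continuous paths, and $EZ_0Z_t=\int e^{\mathrm i\omega t}\mu(d\omega)$. The signed measure $\nu$ has total variation at most $1$.

(H2) The restriction of $\nu$ to $(0,1]$ is not zero, and for some $K\ge1$ and $\gamma\in(0,1]$,
$$\int(1+|\omega|)^\gamma\mu(d\omega)\le K,\qquad \mu(d\omega)\ge K^{-1}(1+|\omega|)^{-K}d\omega .$$

(H3) $\mu$ has a continuously differentiable density $f$, with $|f'(\omega)|\le Kf(\omega)/(1+|\omega|)$.

For $1\le m\le\infty$, let $\theta_m$ be the conditional mode of $Y$ given $(X_i)_{N-m<i\le N}$, and put $\sigma_m^2=E(Y-\theta_m)^2$. Thus $\theta_1$ is the target of Dabo-Niang and Laksaci, $\theta_N$ uses the whole observed path, and $\theta_\infty$ uses the infinite past. These quantities depend on $N$. We also need
$$\sigma^2(w,\eta)=\min_{a\in L^2[0,1]}\left\{E(y_0-\langle a,x_0\rangle)^2+\eta\|a\|^2\right\}.$$
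This is the risk of the true conditional mode when the last window is observed in white noise of intensity $\eta$.

The first inequality in (H2) gives $Z$ some Hölder regularity, and the second limits its smoothness. The measure $\mu$ may have atoms, a singular part or poles, so $Z$ need not be ergodic.

Hypothesis (H3) is used only for Theorems 4 and 5. Together with (H2), it holds for all Matérn densities and for integrable rational densities without real zeros. It also allows densities that are not regularly varying, such as $(1+\omega^2)^{-2}\exp(\sin\log(1+\omega^2))$.

Gaussianity and stationarity under all shifts are both essential to our proofs. In particular, seasonal processes that are stationary only under shifts by $\delta$ are not covered.

The letters $c,C$ denote positive constants. They are absolute in Theorem 1 and Lemmas 1 and 2. Elsewhere $b$ is fixed, and the constants and the meaning of "large $N$" may depend on $b,K,\gamma,\nu$, but not on $\mu$ or $m$.

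## 3. Main results

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Assume (H1), and let $b$, $0<\delta\le w$ and $\ell\ge1$ satisfy $EZ_0^2\le e^\ell$ and $C_0\ell^3w\le b$. Then*
$$E(\widehat Y-Y)^2\le\Big(1+C_0\,\ell^3\,\frac wb\Big)\,\sigma^2(w,e^{-\ell})+C_0e^{-\ell}.$$

The statement is invariant under a change of time unit, so it covers a growing interval as well as a fixed one.

**Proof.** We use two lemmas, of which the first serves to prove the second.

**Lemma 1** *For every centred real stationary Gaussian sequence $(\xi_i)$, every integer $k\ge1$ and every $\beta\in[1,k]$,*
$$P\Big(\xi_0^2>\frac{8\beta}k\sum_{i=1}^k\xi_{-i}^2\Big)\le3e^{-\beta/4}.$$

**Lemma 2** *Assume (H1). Let $n\ge1$ be an integer and $T\ge Cn^2$. There is a random variable $R\ge0$ with $ER\le Ce^{-n}EZ_0^2$ such that, for all $a\in L^2[0,1]$ simultaneously,*
$$\int_0^2(a*Z)_t^2\,dt\le\frac{Cn^2}T\int_{-T}^0(a*Z)_t^2\,dt+R\|a\|^2 .$$

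Rescale time so that $w=1$. We first study the criterion extended to the infinite past:
$$q_t(a)=(y_t-\langle a,x_t\rangle)^2+\eta\|a\|^2,\qquad J_t(a)=\frac1\tau\int_0^\infty e^{-u/\tau}q_{t-u}(a)\,du .$$
Its minimizer is $a_t=\Gamma_t^{-1}\psi_t$, where
$$\Gamma_t=\eta I+\frac1\tau\int_0^\infty e^{-u/\tau}x_{t-u}\otimes x_{t-u}\,du,\qquad \psi_t=\frac1\tau\int_0^\infty e^{-u/\tau}y_{t-u}x_{t-u}\,du .$$
Put $J_t^*=J_t(a_t)$. By stationarity, $\bar J=EJ_t^*$ does not depend on $t$, and
$$\bar J\le\min_aEJ_0(a)=\sigma^2(w,\eta).$$
For each fixed $p$, the $L^p$ norms of $\|x_t\|$ and $y_t$ are $O(\eta^{-1/2})$. Those of $\|a_t\|$ and $q_t(a_0)$ are therefore $O(\eta^{-2})$ and $O(\eta^{-5})$ respectively.

Let $Q_r(a)=\int_0^re^{t/\tau}q_t(a)\,dt$ and $d_r=\int_0^re^{t/\tau}dt=\tau(e^{r/\tau}-1)$. We have the identity
$$e^{r/\tau}J_r(a)=J_0^*+\langle a-a_0,\Gamma_0(a-a_0)\rangle+Q_r(a)/\tau. \tag{2}$$
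Taking $r=1$ and $a=a_0$, and using $J_1(a_0)\ge J_1^*$, we get
$$EQ_1(a_0)\ge d_1\bar J. \tag{3}$$

For an upper bound, apply Lemma 2 with $n=\lceil14\ell\rceil$ and $T=\tau$, which is allowed if $C_0$ is large. The event $\Omega=\{R\le\eta\}$ satisfies $P(\Omega^c)\le C\eta^{12}$. On $\Omega$, for all $v\in L^2[0,1]$,
$$\int_0^2e^{t/\tau}\big(\langle v,x_t\rangle^2+\eta\|v\|^2\big)dt\le C\ell^2\langle v,\Gamma_0v\rangle .$$
With $v=a_2-a_0$, the triangle inequality gives
$$Q_2(a_0)^{1/2}\le Q_2(a_2)^{1/2}+\big(C\ell^2\langle v,\Gamma_0v\rangle\big)^{1/2}\quad\text{on }\Omega.$$
By the Cauchy–Schwarz inequality and (2),
$$Q_2(a_0)\mathbb 1_\Omega\le\Big(1+\frac{C\ell^2}\tau\Big)\big(Q_2(a_2)+\tau\langle v,\Gamma_0v\rangle\big)=\Big(1+\frac{C\ell^2}\tau\Big)\tau\big(e^{2/\tau}J_2^*-J_0^*\big).$$
Also $E[Q_2(a_0)\mathbb 1_{\Omega^c}]\le C\eta^{-5}\eta^6$. Hence
$$EQ_2(a_0)\le(1+C\ell^2/\tau)\,d_2\bar J+C\eta. \tag{4}$$

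Subtract (3) from (4). Since $d_2-d_1\le1+C/\tau$ and $d_2\le C$, we obtain
$$\int_1^2Eq_r(a_0)\,dr\le(1+C\ell^2/\tau)\,\sigma^2(w,\eta)+C\eta .$$
Stationarity gives $Eq_r(a_0)=Eq_b(a_{b-r})$. By convexity, the right-hand side therefore bounds the risk of $\int_1^2\langle a_{b-r},x_b\rangle\,dr$.

It remains to remove the infinite past. We have $\widehat a_t=\widehat\Gamma_t^{-1}\widehat\psi_t$, where the integrals are stopped at $b/2$. The discarded weight is $e^{-b/(2\tau)}=\eta^8$, and
$$\widehat a_t-a_t=\widehat\Gamma_t^{-1}\big[\widehat\psi_t-\psi_t+(\Gamma_t-\widehat\Gamma_t)a_t\big].$$
So $\|\widehat a_t-a_t\|$ has $L^4$ norm $O(\eta^4)$. The two forecasts differ by $O(\eta^{7/2})$ in $L^2$, and their errors are $O(\eta^{-5/2})$ in $L^2$. Their risks thus differ by $O(\eta)$. As $\ell^2/\tau=16\ell^3/b$, the theorem follows. ∎

**Theorem 2** *Assume (H1) and (H2). There are constants $A,C$ such that, for large $N$, if $\ell\ge A\log N$, $m\ge1$ and $Cm\ell^3\le N$, the forecast (1) with $w=(m+1)\delta$ satisfies*
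$$E(\widehat Y-Y)^2\le\Big(1+\frac{Cm\ell^3}N\Big)\,E(\theta_m-Y)^2 .$$

The choice $\ell=A\log N$ gives the bound of the abstract. The choice $\ell=\log N\log\log N$ requires no knowledge of $K$ or $\gamma$. The theorem compares risks. It does not say that $\widehat Y$ is close to $\theta_m$, since $\widehat Y$ may do better.

**Proof.** We need to approximate $\theta_m$ by a filter of polynomial norm.

**Lemma 3** *Assume (H1) and (H2). There is a constant $B$ such that, for large $N$ and all $1\le m\le\infty$, we have $\sigma_m^2\ge N^{-B}$, and some compactly supported function $\alpha$, vanishing outside $[0,(m+1)\delta]$, satisfies*
$$\|\alpha\|^2\le N^B,\qquad \|y_0-(\alpha*Z)_0\|_2\le(1+1/N)\sigma_m .$$

Taking $a(s)=w\alpha(ws)$ gives $\sigma^2(w,\eta)\le(1+1/N)^2\sigma_m^2+\eta bN^B$. With $A=2B+1$ we have $\eta N^B\le\sigma_m^2/N$, and Theorem 1 concludes the proof. ∎

For the lower bound, let $f_0(\omega)=1/(2\pi(1+\omega^2))$ be the Ornstein–Uhlenbeck spectral density. The spectral densities between $f_0/2$ and $2f_0$ satisfy (H2) with common constants.

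**Theorem 3** *Assume (H1) and let $Y=Z_{b+\delta/2}$. There is $c>0$, depending only on $b$, such that for all $1\le m\le N$,*
$$\inf_{\check Y}\ \sup_{f_0/2\le f\le2f_0}\ \frac{E_f(\check Y-Y)^2}{E_f(\theta_m-Y)^2}\ \ge\ 1+\frac{cm}N .$$
*The infimum is over all measurable functions of $(Z_t)_{0\le t\le b}$.*

Over this class, the risk of $\theta_m$ can therefore be matched asymptotically and uniformly when $m=o(N/\log^3N)$. It cannot be matched unless $m=o(N)$.

**Proof.** Here we put $w=m\delta$. Fix a smooth probability density $\chi$ supported in $[1/2,1]$, and let
$$\kappa_r(s)=\varepsilon w^{-1/2}\chi(s/w)\cos(rs/w),\qquad 0\le r<m .$$
Then $\widetilde\kappa_r(\omega)=\frac12\varepsilon w^{1/2}\{\widetilde\chi(w\omega-r)+\widetilde\chi(w\omega+r)\}$, so that
$$\sup_\omega\sum_r|\widetilde\kappa_r(\omega)|\le C\varepsilon w^{1/2},\qquad \int|\widetilde\kappa_r|\le C\varepsilon w^{-1/2}. \tag{5}$$
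Fix $\varepsilon=\varepsilon(b)$ so that the first bound is at most $1/4$. For $\vartheta\in[-1,1]^m$, set
$$\kappa=\sum_r\vartheta_r\kappa_r,\qquad F_\vartheta=|1-\widetilde\kappa|^{-2}\in[1/2,2].$$

A process with spectral density $F_\vartheta f_0$ is obtained by applying the filter $\sum_{k\ge0}\widetilde\kappa^{\,k}/(1+\mathrm i\omega)$ to a white noise $dW$. This filter is causal, and
$$dZ_t=\{-Z_t+((\kappa+\kappa')*Z)_t\}\,dt+dW_t .$$
Consequently
$$Y=e^{-\delta/2}Z_b+\vartheta\cdot U+e,\qquad U_r=\int_0^{\delta/2}e^{-t}\big((\kappa_r+\kappa_r')*Z\big)_{b+\delta/2-t}\,dt,$$
where $e$ is independent of $(Z_t)_{t\le b}$ and $Ee^2\le\delta/2$. The vector $U$ depends only on the path on $[b-w,b]$. Hence $\theta_m=e^{-\delta/2}Z_b+\vartheta\cdot U$, $\sigma_m^2\le\delta/2$, and
$$E(\check Y-Y)^2=\sigma_m^2+E(\check Y-\theta_m)^2.$$

**Lemma 4** *Let the $\vartheta_r$ be independent, with density $\cos^2(\pi t/2)$ on $[-1,1]$. Every measurable function $T$ of the observed path satisfies $E(T-\vartheta\cdot U)^2\ge cE_0|U|^2$, where $E_0$ refers to $\vartheta=0$.*

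For $|\omega|\le1/\delta$ we have $|\int_0^{\delta/2}e^{-t-\mathrm i\omega t}dt|\ge c\delta$. Therefore
$$E_0U_r^2\ge c\delta^2\int_{|\omega|\le1/\delta}|\widetilde\kappa_r|^2\ge c\delta^2\int_{r-1}^{r+1}|\widetilde\chi(v-r)+\widetilde\chi(v+r)|^2dv .$$
The last integral is positive for each $r$, by analyticity, and has a positive limit as $r\to\infty$. Thus $E_0|U|^2\ge cm\delta^2$. Division by $\sigma_m^2\le\delta/2$ proves the theorem. ∎

We now condition on the whole path. Put $r_N=N^{-1/2}\log^2N$.

**Theorem 4** *Assume (H1)–(H3). In Theorem 2, take $\ell=A\log N$ and $m=\lceil\sqrt N/\log N\rceil$. Then, for large $N$,*
$$E(\widehat Y-\theta_N)^2\le E(\widehat Y-\theta_\infty)^2\le C\,r_N\,\sigma_\infty^2 .$$
*In particular $E(\widehat Y-Y)^2/E(\theta_N-Y)^2\to1$, uniformly over the class.*

**Proof.** By orthogonality, $E(\widehat Y-\theta_k)^2=E(\widehat Y-Y)^2-\sigma_k^2$ for $k=N$ and $k=\infty$. Moreover $\sigma_N\ge\sigma_\infty$. The result then follows from Theorem 2 and the next lemma, a quantitative form of the screening effect studied by Stein (2002). ∎

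**Lemma 5** *Under (H1)–(H3), for large $N$ and $\log N\le m\le N$,*
$$\sigma_m^2\le\Big(1+\frac{C\log N}m\Big)\sigma_\infty^2 .$$

We do not claim that the rate $r_N$ is optimal.

## 4. Application

For a characteristic such as the largest of $d$ readings of the next curve, the conditional mode generally differs from the conditional mean. Let $\mathbf G=(G_1,\dots,G_d)$ be linear characteristics as in (H1) and (H2), and let
$$Y=\Phi(\mathbf G(X_{N+1})),$$
where $\Phi:\mathbb R^d\to\mathbb R$ is $1$-Lipschitz. Denote by $\Pi$ the conditional law of $Y$ given the observed path. Errors are measured in units of $s$, where $s^2=\operatorname{tr}\Sigma$ and $\Sigma$ is the conditional covariance of $\mathbf G(X_{N+1})$ given the infinite past.

For $N/2\le i\le N$, let $\widehat M_i$ be the coordinatewise forecast of $\mathbf G(X_{i+1})$ from the path on $[i\delta-b/2,i\delta]$. It is given by (1) on that interval, with $b/2$ in place of $b$ and with $\delta,w,\ell$ as in Theorem 4. Let $\widehat\Sigma$ be the average of $\widehat e_i\widehat e_i^{\,\top}$ over $N/2\le i<N$, where $\widehat e_i=\mathbf G(X_{i+1})-\widehat M_i$. Put $\widehat s^{\,2}=\operatorname{tr}\widehat\Sigma$, and let $\widehat\Pi$ be the image of $\mathcal N(\widehat M_N,\widehat\Sigma)$ under $\Phi$.

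Fix $j\ge1$ and a Lipschitz probability density $H$ supported in $[-1,1]$. Let $\widehat\theta$ be any maximizer of
$$\widehat\pi(y)=\int h^{-1}H\Big(\frac{y-z}h\Big)\widehat\Pi(dz),\qquad h=\widehat s\,r_N^{1/(2j+4)} .$$
Since $\Pi$ is random, flatness of order $j$ is an event. For fixed $c_1,c_2>0$, let $\Omega_N$ be the event that $\Pi$ has a density $\pi$ with a mode $\theta$ such that
$$c_1\min(1,|t|^j)\le s\{\pi(\theta)-\pi(\theta+st)\}\le c_2|t|^j\qquad\text{for all }t\in\mathbb R.$$

**Theorem 5** *Assume (H1)–(H3), and let $W_2$ be the quadratic Wasserstein distance. For large $N$ we have $EW_2(\widehat\Pi,\Pi)^2\le Cr_Ns^2$, and for $1\le p\le2j$,*
$$\Big\|\mathbb 1_{\Omega_N}\min\Big(1,\frac{|\widehat\theta-\theta|}s\Big)\Big\|_p\le C\,r_N^{1/(2j+4)} .$$
*Here $C$ may also depend on $\mathbf G,H,j,c_1,c_2$.*

**Proof.** Let $M_i=E[\mathbf G(X_{i+1})\mid Z_t,\ t\le i\delta]$. The innovations $e_i=\mathbf G(X_{i+1})-M_i$ are independent with law $\mathcal N(0,\Sigma)$. Halving $b$ in Theorem 1 changes only constants, so the proof of Theorem 4 gives $E|\widehat M_i-M_i|^2\le Cr_Ns^2$.

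Let $n=\lfloor N/2\rfloor$ and $\Sigma^\circ=n^{-1}\sum e_ie_i^\top$, summed over $N/2\le i<N$. Couple $n^{-1/2}\sum\zeta_i\widehat e_i$ and $n^{-1/2}\sum\zeta_ie_i$ through the same independent standard normal multipliers $\zeta_i$. This gives
$$W_2\big(\mathcal N(0,\widehat\Sigma),\mathcal N(0,\Sigma^\circ)\big)^2\le n^{-1}\sum|\widehat M_i-M_i|^2 .$$
We can write $\Sigma^\circ=\Sigma^{1/2}S\Sigma^{1/2}$, where $S$ is the empirical second moment matrix of $n$ standard normal vectors. Then
$$EW_2\big(\mathcal N(0,\Sigma^\circ),\mathcal N(0,\Sigma)\big)^2\le s^2E\|S^{1/2}-I\|_{\rm op}^2\le Cs^2/n .$$

Given the observed path, $\mathbf G(X_{N+1})$ has law $\mathcal N(M,\Sigma+\operatorname{Cov}(M_N-M))$, where $M$ is the conditional mean of $M_N$. Both $\|M_N-M\|_2$ and $\|\widehat M_N-M\|_2$ are at most $\|\widehat M_N-M_N\|_2$. Thus
$$D=|\widehat M_N-M|+\|M_N-M\|_2+W_2\big(\mathcal N(0,\widehat\Sigma),\mathcal N(0,\Sigma)\big)$$
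satisfies $ED^2\le Cr_Ns^2$. It bounds both $W_2(\widehat\Pi,\Pi)$ and $|\widehat s-s|$, which proves the first assertion.

Now use $s$ as the unit and put $h_0=r_N^{1/(2j+4)}$. Let $\pi_h$ be defined like $\widehat\pi$, with $\Pi$ in place of $\widehat\Pi$. Then $\sup|\widehat\pi-\pi_h|\le CD/h^2$. On $\Omega_N$,
$$\pi_h(\theta)\ge\pi(\theta)-c_2h^j,\qquad \pi_h(y)\le\pi(\theta)-c_1\min\big(1,(|y-\theta|-h)_+^j\big).$$
If $D\le1/2$, then $h/h_0\in[1/2,3/2]$, and $\widehat\pi(\widehat\theta)\ge\widehat\pi(\theta)$ yields
$$\min(1,|\widehat\theta-\theta|)^j\le C(h_0^j+D/h_0^2).$$
This inequality is trivial if $D>1/2$. Take $L^2$ norms and use $r_N^{1/2}=h_0^{j+2}$. ∎

## 5. Appendix

**Proof of Lemma 1.** We construct an extrapolating filter of small norm, a device used for deterministic signals by Juditsky and Nemirovski (2009). We may assume $E\xi_0^2>0$. Let $V$ be the covariance matrix of $\xi=(\xi_{-1},\dots,\xi_{-k})$, and choose $\lambda>0$ such that
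$$\log\det(I+V/\lambda)=\beta .$$

Add an independent white noise of variance $\lambda$ to the sequence. Let $v_i$ be the one-step prediction variance of the noisy sequence from its last $i$ values. By stationarity, $v_i$ is nonincreasing and $v_0\cdots v_{k-1}=\det(\lambda I+V)=\lambda^ke^\beta$. Hence
$$\lambda+\min_{\alpha\in\mathbb R^k}\big\{E(\xi_0-\alpha\cdot\xi)^2+\lambda|\alpha|^2\big\}=v_k\le\lambda e^{\beta/k}\le\lambda(1+2\beta/k).$$
So $\xi_0=\alpha\cdot\xi+\zeta$, where $|\alpha|^2\le2\beta/k$ and $\zeta$ is centred Gaussian with $E\zeta^2\le2\lambda\beta/k$. In particular,
$$P(\zeta^2>\lambda\beta^2/k)\le2e^{-\beta/4}.$$

On the other hand, $E\exp(-|\xi|^2/(2\lambda))=\det(I+V/\lambda)^{-1/2}=e^{-\beta/2}$. By Markov's inequality,
$$P(|\xi|^2\le\lambda\beta/2)\le e^{-\beta/4}.$$
Outside these two events, both $|\alpha\cdot\xi|$ and $|\zeta|$ are at most $(2\beta/k)^{1/2}|\xi|$. ∎

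**Proof of Lemma 2.** We split $Z$ into frequency bands. Within one band, a piece of path lies close to a space of dimension $O(n)$, in the spirit of Landau and Pollak (1962). Lemma 1 can then be applied on a net.

Let $g$ be the $n$-fold convolution of the uniform density on $[0,1/n]$. It is supported in $[0,1]$ and satisfies
$$\|g\|\ge1,\qquad |\widetilde g|\le\rho^n,\qquad\text{where }\rho(\lambda)=\min(1,2n/|\lambda|).$$
For $\omega\in\mathbb R$, put
$$\zeta_t=\int g(s)e^{\mathrm i\omega s}Z_{t-s}\,ds,\qquad z_t=(\zeta_{t-s})_{s\in[0,1]},\qquad \xi_t^\omega(a)=\langle z_t,a\rangle,$$
where $a$ may be complex. For real $a$, Plancherel's formula gives
$$\mathcal I_t(a):=\int g(s)^2(a*Z)_{t-s}^2\,ds=\frac1{2\pi}\int|\xi_t^\omega(a)|^2d\omega. \tag{6}$$
Let $v(\omega)=\int\rho(\lambda-\omega)^2\mu(d\lambda)$. Then $E\|z_t\|^2\le v(\omega)$ and $\int v=8nEZ_0^2$.

*Approximation in one band.* Let $\mathcal P$ be the space of functions $e^{-\mathrm i\omega s}p(s)$, where $p$ is a complex polynomial of degree less than $40n$. The spectral representation gives
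$$E\operatorname{dist}(z_t,\mathcal P)^2=\int\operatorname{dist}(e^{-\mathrm i\lambda\,\cdot},\mathcal P)^2\,|\widetilde g(\lambda-\omega)|^2\mu(d\lambda).$$
If $|\lambda-\omega|\le6n$, Taylor's formula bounds the distance in the integrand by $(6n)^{40n}/(40n)!\le2^{-40n}$. Otherwise that distance is at most $1$, and $|\widetilde g(\lambda-\omega)|\le3^{1-n}\rho(\lambda-\omega)$. Therefore
$$\epsilon_t=\operatorname{dist}(z_t,\mathcal P)+e^{-n}\|z_t\|\quad\text{satisfies}\quad E\epsilon_t^2\le Ce^{-2n}v(\omega).$$

Take an $e^{-n}$-net $\mathcal A$ of the unit ball of $\mathcal P$, obtained by modulating a fixed net for $\omega=0$. We can ensure $\log|\mathcal A|\le Cn^2$. If $\|a\|\le1$ and $a'\in\mathcal A$ is nearest to the projection of $a$ on $\mathcal P$, then
$$|\xi_t^\omega(a)-\xi_t^\omega(a')|\le\epsilon_t\quad\text{for every }t. \tag{7}$$

*The inequality in one band.* Put $\beta=8(\log|\mathcal A|+2n)\le Cn^2$ and $k=\lfloor(T-1)/3\rfloor$. The assumption on $T$ ensures $k\ge\beta$. Define
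$$D_t=\sum_{a'\in\mathcal A}\Big(|\xi_t^\omega(a')|^2-\frac{8\beta}k\sum_{i=1}^k|\xi_{t-3i}^\omega(a')|^2\Big)_+ .$$
The real and imaginary parts of $(\xi^\omega_{t+3i}(a'))_i$ are centred stationary Gaussian sequences. Lemma 1 and the Cauchy–Schwarz inequality give
$$ED_t\le3|\mathcal A|e^{-\beta/8}v(\omega)=3e^{-2n}v(\omega).$$
Using (7) twice, we find that for all $\|a\|\le1$,
$$|\xi_t^\omega(a)|^2\le\frac{32\beta}k\sum_{i=1}^k|\xi_{t-3i}^\omega(a)|^2+R_t(\omega),\qquad R_t(\omega)=2\epsilon_t^2+2D_t+\frac{32\beta}k\sum_{i=1}^k\epsilon_{t-3i}^2. \tag{8}$$
Here $ER_t(\omega)\le Cn^2e^{-2n}v(\omega)$.

*Integration over the bands.* Let $R=(2\pi)^{-1}\int_0^3\int R_t(\omega)\,d\omega\,dt$. Then
$$ER\le Cn^3e^{-2n}EZ_0^2\le Ce^{-n}EZ_0^2.$$
By (6) and (8), for real $a$ with $\|a\|\le1$,
$$\|g\|^2\int_0^2(a*Z)_t^2\,dt\le\int_0^3\mathcal I_t(a)\,dt\le\frac{32\beta}k\int_{-3k}^0\mathcal I_t(a)\,dt+R\le\frac{32\beta}k\|g\|^2\int_{-T}^0(a*Z)_t^2\,dt+R .$$
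Divide by $\|g\|^2\ge1$ and use homogeneity in $a$. ∎

**Proof of Lemma 3.** Let $r\ge K$ be an integer. By (H2), $\mu$ dominates a multiple of the spectral measure of the process
$$\int_{-\infty}^t(t-u)^{r-1}e^{-(t-u)}dW_u.$$
Linear prediction errors increase with the spectral measure. Keeping only the noise that arrives after the time of prediction, we get
$$\sigma_m^2\ge c\,\delta^{2r-1}\int_0^1\Big(\int_{(u,1]}(s-u)^{r-1}e^{-\delta(s-u)}\nu(ds)\Big)^2du .$$
The integral converges as $\delta\to0$. Its limit is positive, since otherwise $r$ differentiations in $u$ would give $\nu=0$ on $(0,1]$. Hence $\sigma_m^2\ge N^{-2r}$ for large $N$.

Choose a finite combination $y_t^\circ=\sum_k\alpha_kZ_{t-s_k}$, with $0\le s_k\le m\delta$, such that $\|y_0-y_0^\circ\|_2\le(1+1/(2N))\sigma_m$. Let $\varphi$ be a fixed smooth probability density supported in $[0,1]$. For $\Delta\le\min(\delta,1)$, put
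$$\alpha(u)=\sum_k\alpha_k\Delta^{-1}\varphi\big((u-s_k)/\Delta\big).$$
Then $(\alpha*Z)_0=\int\varphi(u)y^\circ_{-\Delta u}\,du$. By (H2), $\|y_t-y_0\|_2\le C|t|^{\gamma/2}$, so
$$\|y_0-(\alpha*Z)_0\|_2\le(1+1/(2N))\sigma_m+C\Delta^{\gamma/2}.$$

Also $|\widetilde\varphi(\Delta\omega)|^2\le C\Delta^{-K}(1+|\omega|)^{-K}$. Plancherel's formula and the lower bound in (H2) give
$$\|\alpha\|^2\le C\Delta^{-K}E(y_0^\circ)^2\le C\Delta^{-K}.$$
It suffices to take $\Delta=N^{-B'}$, with $B'$ large enough that $C\Delta^{\gamma/2}\le N^{-r-1}/2$. ∎

**Proof of Lemma 4.** We use the van Trees argument (Gill and Levit 1995) in a direction that depends on the data. By martingale convergence of posterior means, it suffices to prove the bound when only $U$ and finitely many values of $Z$ on $[0,b]$ are observed, with $c$ independent of those values.

Let $\zeta=(\zeta_k)$ be a basis of the linear span of these observations, orthonormal under $E_0$. Let $h_k$ be the corresponding transfer functions, which are orthonormal in $L^2(f_0)$. Under $E_0$, every real unit-variance combination of the $\zeta_k$ has the form $c_0Z_0+\int_0^b\varphi\,dW$, with $c_0^2/2+\|\varphi\|^2=1$. Its transfer function $h$ therefore satisfies $|h|^2f_0\le(2+b)/(2\pi)$. Applying this to real and imaginary parts gives $\sum_k|h_k|^2f_0\le C$.

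For a bounded real even function $\phi$, let $M(\phi)$ be the matrix with entries $\int h_k\overline{h_{k'}}\phi f_0$. Bessel's inequality yields
$$\|M(\phi)\|_{HS}^2\le C\int\phi^2,\qquad \sum_r|M(\phi_r)v|^2\le|v|^2\sup_\omega\sum_r\phi_r(\omega)^2. \tag{9}$$

Given $\vartheta$, the covariance of $\zeta$ is $V=M(F_\vartheta)$, whose eigenvalues lie in $[1/2,2]$. Put $\xi=V^{-1/2}\zeta$. The likelihood scores are
$$S_r=\tfrac12(\xi^\top B_r\xi-\operatorname{tr}B_r),\qquad B_r=V^{-1/2}M(\partial_rF_\vartheta)V^{-1/2}.$$
We have $|\partial_rF_\vartheta|\le C|\widetilde\kappa_r|$. By (5) and the Cauchy–Schwarz inequality, $\int(\sum_r|t_r\widetilde\kappa_r|)^2\le C|t|^2$ and $\sum_r|\widetilde\kappa_r|^2\le C$. So (9) gives
$$\Big\|\sum_rt_rB_r\Big\|_{HS}^2\le C|t|^2,\qquad \sum_r|B_rv|^2\le C|v|^2 .$$

Write $U_r=u_r\cdot\xi$. Decomposing $U\cdot S$ into its Hermite components of degrees three and one, we obtain
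$$E_\vartheta(U\cdot S)^2\le\frac32\Big\|\sum_ru_r\otimes B_r\Big\|_{HS}^2+\Big|\sum_rB_ru_r\Big|^2\le C\sum_r|u_r|^2\le CE_0|U|^2 .$$
The score $S'$ of the prior has independent centred coordinates of variance $\pi^2$. Since $\operatorname{Cov}_\vartheta(U)\le2\operatorname{Cov}_0(U)$, we also have $E(U\cdot S')^2\le CE_0|U|^2$.

Let $T$ be the posterior mean of $\vartheta\cdot U$. Both $T$ and $U$ are functions of $\zeta$, and the prior vanishes on the boundary of the cube. Integration by parts in $\vartheta$ gives
$$E\big[(T-\vartheta\cdot U)\;U\cdot(S+S')\big]=E|U|^2\ge\tfrac12E_0|U|^2 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Lemma 5.** By (H3), the values of $f$ on $[\omega,2\omega+1]$ are comparable, uniformly in $\omega\ge0$. Hence (H2) gives $f(\omega)\le C(1+|\omega|)^{-1-\gamma}$.

*Reduction to a grid.* Let $\Delta=\delta/n$, where $n$ is an integer to be chosen. For $0\le u\le\Delta$ and $\omega_k=\omega+2\pi k/\Delta$, the bound on $f$ implies
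$$\sup_\omega\sum_{k\in\mathbb Z}|e^{\mathrm i\omega_ku}-1|^2f(\omega_k)\le C\Delta .$$
By periodization and Parseval's formula, every finite real sequence $(t_i)$ satisfies
$$E\Big(\sum_it_i(Z_{-i\Delta-u}-Z_{-i\Delta})\Big)^2\le C\sum_it_i^2.$$

Take $\alpha$ from Lemma 3 with $m=\infty$, and let $t_i=\alpha(i\Delta+u)$. Integrating over $u$ and using the Cauchy–Schwarz inequality, we get
$$E\Big(\int\alpha(u)\big(Z_{-u}-Z_{-\Delta\lfloor u/\Delta\rfloor}\big)du\Big)^2\le C\Delta\|\alpha\|^2 .$$
Moreover, $y'=\int Z_{\Delta\lceil ns\rceil}\nu(ds)$ satisfies $\|y'-y_0\|_2\le C\Delta^{\gamma/2}$. By Lemma 3, we can take $n$ to be a fixed power of $N$ such that both errors have $L^2$ norm at most $\sigma_\infty/N$. Then
$$\operatorname{Var}(y'\mid Z_{i\Delta},\ i\le0)\le(1+3/N)^2\sigma_\infty^2. \tag{10}$$

*Prediction on the grid.* The sequence $(Z_{i\Delta})$ has an even, positive spectral density $F$, proportional to $\sum_kf((x+2\pi k)/\Delta)$. By (H3),
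$$|(\log F)'(x)|\le K/(\Delta+|x|),\qquad |x|\le\pi.$$
Let $v_i$ be its one-step prediction variance from $i$ values, and let $c_k$ be the Fourier coefficients of $\log F$. The strong Szegő theorem (Simon 2005, Chapter 6) states that, when $F$ and $\log F$ are integrable,
$$\sum_{i\ge0}\log(v_i/v_\infty)=\sum_{k\ge1}k|c_k|^2=:\mathcal E .$$
Since $|e^{\mathrm ix}-e^{\mathrm iy}|\ge\frac2\pi\big||x|-|y|\big|$ on $[-\pi,\pi]^2$,
$$\mathcal E=\frac1{8\pi^2}\iint\frac{|\log F(x)-\log F(y)|^2}{|e^{\mathrm ix}-e^{\mathrm iy}|^2}\,dx\,dy\le C\int_\Delta^{\pi+\Delta}\frac{dx}x\int_0^\infty\frac{\log^2t}{(t-1)^2}\,dt\le C\log N .$$
As $v_i$ is nonincreasing, $\log(v_i/v_\infty)\le\mathcal E/(mn)$ for all $i\ge mn$.

Let $V$ and $V_\infty$ be the conditional covariance matrices of $(Z_\Delta,\dots,Z_{n\Delta})$ given, respectively, the last $mn$ grid values and all past grid values. Then $V\ge V_\infty>0$, and
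$$\frac{\det V}{\det V_\infty}=\prod_{i=mn}^{mn+n-1}\frac{v_i}{v_\infty}\le e^{\mathcal E/m}.$$
All eigenvalues of $V_\infty^{-1}V$ are at least $1$, so $V\le e^{\mathcal E/m}V_\infty$. With (10), this gives
$$\sigma_m\le e^{\mathcal E/(2m)}(1+3/N)\sigma_\infty+\sigma_\infty/N,$$
which proves the lemma for $\log N\le m\le N$. ∎
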